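# Which Transitions Can TD Learning Drop? Sharp Stability Thresholds for Data-Drop Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the pattern of discarded transitions affects the stability of linear TD(0) with data drop. For i.i.d. gaps $G\ge2$ between updates, the step size threshold for exponential $L^p$ stability on all uniformly ergodic chains is of order
$$\frac1p\,\min_{\pi/2\le\omega\le\pi}\bigl|1-\mathbb E e^{i\omega G}\bigr|,$$
with constants that depend only on the discount factor. The standard periodic schedule has threshold zero: for every step size in $(0,1/2]$, it diverges almost surely on some finite chain. Choosing each gap from $\{q,q+1\}$ by a fair coin gives threshold of order $1/p$, for every $q$ and regardless of the mixing time. For general ergodic schedules, a universal step size $\alpha$ requires entropy of order $\alpha$ per dropped block, and this is attained up to a logarithm.

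## 1 Introduction

The goal of this paper is to determine which transitions temporal difference (TD) learning can discard without losing a universal step size. For independent samples, Samsonov et al. (2024) proved that the TD(0) matrix product is exponentially stable in $L^p$ whenever $\alpha\le(1-\gamma)/(128p)$, whatever the features. They transfer this result to a trajectory by *data drop*: only every $q$-th transition is used, with $q$ of order $t_{\rm mix}\log(n/\delta)$. They point out that either $q$ or $\alpha$ must then be tuned to the unknown mixing time. Their analysis does not say what happens when $q$ is too small. We show that the answer depends on the arithmetic and the randomness of the gaps.

**Contributions.**

- For i.i.d. gaps, we determine the order of the universal stability threshold, both in $L^p$ and almost surely. It is positive exactly when the possible gaps have greatest common divisor one.
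- We show that periodic data drop can diverge once $t_{\rm mix}$ is of order $q/\alpha$. One coin flip per update prevents this, and gives error bounds with no condition linking $q$, $\alpha$ or $n$ to $t_{\rm mix}$.
- We show that no zero-entropy ergodic schedule that drops data has a universal step size. Conversely, every schedule can be repaired by lengthening a small random fraction of its gaps by one.

**Related works.** Data drop was analysed for least squares by Nagaraj et al. (2020), and for TD by Patil et al. (2023) and Samsonov et al. (2024), always with gaps longer than the mixing time. The other closest results are the following.

- Durmus et al. (2025, Proposition 7) prove exponential stability under Markov noise for step sizes proportional to $1/t_{\rm mix}$.
- Lee and Orabona (2026) give high-probability bounds for unprojected TD(0), also with steps proportional to $1/t_{\rm mix}$. Their variant without this tuning has constants doubly exponential in $t_{\rm mix}$. The mean-square bounds of Li et al. (2026) avoid the tuning at an exponential cost.
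- Schapire and Warmuth (1996) give worst-case loss bounds for a variant of TD on consecutive observations, without mixing assumptions.
- Randomizing a schedule to avoid resonance is an old idea. Shapiro and Silverman (1960) used i.i.d. gaps, and their characteristic function, to study aliasing. Godavarti and Hero (2005) proposed random coordinate updates for LMS filters because periodic ones can diverge. We know of no earlier matching step size bounds in terms of the gap law, nor of an entropy obstruction.

Our proofs borrow tensor powers of random matrices (Bellman, 1954), the environment seen from a random walk (Kipnis and Varadhan, 1986), the Dirichlet form of the TD drift (Ollivier, 2018), and isotropic random products (Cohen and Newman, 1984).

**Notations.** Vector norms are Euclidean and matrix norms are operator norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

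## 2 TD learning with a drop schedule

Fix a discount factor $\gamma\in(0,1)$. The evaluated policy generates a stationary trajectory $(s_k)_{k\in\mathbb Z}$ with kernel $P$, invariant law $\mu$ and rewards $r_k=r(s_k,a_k)\in[0,1]$. An *instance* is such a process together with a feature map $\varphi$ into some $\mathbb R^d$, subject to two assumptions.

**TD 1.** For some $t_{\rm mix}\in\mathbb N$ and all $k$, $\ \sup_{s,s',B}|P^k(s,B)-P^k(s',B)|\le4^{-\lfloor k/t_{\rm mix}\rfloor}$.

**TD 2.** $\|\varphi(s)\|\le1$ for all $s$, and $\mathbb E_\mu[\varphi\varphi^\top]$ has smallest eigenvalue $\lambda_{\min}>0$.

Write $\varphi_k=\varphi(s_k)$, $\mathbf A_k=\varphi_k(\varphi_k-\gamma\varphi_{k+1})^\top$ and $\mathbf b_k=r_k\varphi_k$. Their means define the TD fixed point $\theta_\star=\bar{\mathbf A}^{-1}\bar{\mathbf b}$. The assumptions imply
$$\mathbb E[\varphi_{t}\varphi_{t}^\top\mid s_0]\succeq\tfrac12\lambda_{\min}I\qquad\text{for }t:=t_{\rm mix}\lceil\log_4(2/\lambda_{\min})\rceil.\tag{1}$$

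A *schedule* is a sequence of integers $0=T_0<T_1<\cdots$, independent of the trajectory, with gaps $G_j=T_j-T_{j-1}$. TD(0) with this schedule, and its tail average for even $n$, are
$$\theta_{j+1}=\theta_j-\alpha(\mathbf A_{T_j}\theta_j-\mathbf b_{T_j}),\qquad \bar\theta_n=\frac2n\sum_{j=n/2}^{n-1}\theta_j .$$
The choice $G_j\equiv q$ is Algorithm 2 of Samsonov et al. (2024). The initial error is propagated by
$$\Gamma_n=(I-\alpha\mathbf A_{T_{n-1}})\cdots(I-\alpha\mathbf A_{T_0}).$$

For $p\ge2$, call $\alpha$ *$p$-stable* on an instance if $\mathbb E\|\Gamma_n\|^p$ decays exponentially. Call it *$0$-stable* if $\Gamma_n\to0$ almost surely. The **universal threshold** $\alpha_p^\star$ of a schedule is the largest $\bar\alpha\in[0,1/2]$ such that every $\alpha\in(0,\bar\alpha)$ is $p$-stable on every instance. We say that TD *diverges* if $\liminf_n n^{-1}\log\|\Gamma_n\|>0$ almost surely.

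## 3 TD learning under i.i.d. gaps

Let the gaps be i.i.d. copies of $G$, and let $q$ be the smallest possible value of $G$. Define
$$\chi(\omega)=\mathbb Ee^{i\omega G},\qquad \kappa=\min_{\pi/2\le\omega\le\pi}|1-\chi(\omega)|.$$
If every possible gap is divisible by some $l\ge2$, the frequency $2\pi\lfloor l/2\rfloor/l$ gives $\kappa=0$. Otherwise $\chi(\omega)=1$ only on $2\pi\mathbb Z$, so $\kappa>0$.

**Theorem 1.** *Assume TD 1 and TD 2. Let $p\ge2$ be even and $0<\alpha\le(1-\gamma)\kappa/(128p)$. Put*
$$\tau=\lceil t/q\rceil,\qquad a=\frac{\lambda_{\min}}{41\{(1-\gamma)^{-1}+16(\alpha p\tau)^2\}},\qquad C_p=d^{1/4}(\alpha a)^{-1/p}.$$
*Then, for every $n$ and every vector $u$ with $\|u\|\le1$, possibly depending on $(s_k)_{k\le0}$,*
$$\mathbb E^{1/p}\|\Gamma_nu\|^p\le C_p\,e^{-\alpha an}.$$

*Proof sketch.* We regard the $p$-th moment tensor of $\Gamma_nu$ as a function of the trajectory seen from the current update. A TD step dissipates its norm, up to an error that measures its failure to be shift invariant. Averaging over a random gap controls that error, with strength $\kappa$. This gives a resolvent bound on the positive real axis, which suffices because even moments are nonnegative. See Appendix A. $\square$

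**Corollary 1.** *In the setting of Theorem 1, $\ \mathbb E^{1/p}\|\theta_n\|^p\le B_n:=C_p(e^{-\alpha an}\|\theta_0\|+2/a)$. With $\beta=(4^{q/t_{\rm mix}}-1)^{-1}$, every even $n\ge2$ satisfies*
$$\mathbb E^{1/p}\|\bar{\mathbf A}(\bar\theta_n-\theta_\star)\|^p\lesssim B_{n/2}\Bigl\{(1+\beta)\sqrt{p/n}+\frac1{\alpha n}+\alpha\beta\Bigr\}.$$

**Discussion and comparison.** For $G$ uniform on $\{q,q+1\}$ we have $\kappa\ge1/4$, so the step size $(1-\gamma)/(512p)$ is stable on every instance. The i.i.d. forgetting rate $a\asymp(1-\gamma)\lambda_{\min}$ is reached once $q\gtrsim(1-\gamma)^{3/2}t$, which can be far below the mixing time. If $q\gtrsim t_{\rm mix}\log(n/\delta)$, the usual coupling with independent samples still applies. A shorter gap can cause bias and slower forgetting, but the moments remain bounded.

Now take $p=2\lceil\log(n/\delta)\rceil$ and $\alpha=(1-\gamma)/(512p\sqrt n)$. Markov's inequality gives an error of order $n^{-1/2}$, up to logarithms, with probability $1-\delta$. This holds for all $q$ and all even $n$, and the constant is polynomial in $t_{\rm mix}$, $d$, $1/\lambda_{\min}$ and $1/(1-\gamma)$. We do not claim that this polynomial is optimal.

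## 4 On optimality of the step size for i.i.d. gaps

All instances constructed below have finite, irreducible and aperiodic chains.

**Theorem 2.** *There is an absolute constant $C$ with the following properties. Let $G\ge2$, $\mathbb EG<\infty$, $\alpha\in(0,1/2]$ and $p\ge2$.*

1. *If $\alpha\ge C\gamma^{-6}\kappa$, then TD diverges on an instance with $d=2$. For $G\equiv q$, this instance has $t_{\rm mix}\le C\gamma^{-6}q/\alpha$.*
2. *If $\alpha\ge C\gamma^{-8}\kappa/p$, then $\sup_n\mathbb E|\Gamma_n|^p=\infty$ on an instance with $d=1$.*
3. *If $1-\gamma\le1/C$ and $G$ is uniform on $\{q,q+1\}$ with $q=\lceil1/(1-\gamma)\rceil$, then $\alpha_p^\star\le C(1-\gamma)/p$.*

*Proof sketch.* Let the features oscillate at a frequency $\omega$ that nearly attains $\kappa$. The phase $\omega T_j$ stays almost fixed for about $1/\kappa$ updates. With constant probability, all these updates fall where the feature is increasing, and each of them amplifies the error. Changing the feature direction at random turns these bursts into almost sure growth. See Appendix B. $\square$

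Round $p$ up to an even integer in Theorem 1, and note that $2$-stability implies $0$-stability. Together with Theorem 2, this gives our main result.

**Corollary 2.** *If $G\ge2$ and $\mathbb EG<\infty$, then for every $p\in\{0\}\cup[2,\infty)$,*
$$\frac{(1-\gamma)\,\kappa}{256\,(p\vee1)}\ \le\ \alpha_p^\star\ \le\ \frac{C\,\kappa}{\gamma^8\,(p\vee1)}.$$

*Table 1: Universal thresholds for fixed $\gamma$, with $p,q\ge2$ and $0<\epsilon\le1/2$.*

| Gap law | $\kappa$ | Order of $\alpha_p^\star$ |
|---|---|---|
| constant $q$ | $0$ | $0$ |
| uniform on $\{q,q+1\}$ | in $[1/4,1]$ | $1/p$ |
| $q+\mathrm{Bernoulli}(\epsilon)$ | in $[\epsilon/2,2\epsilon]$ | $\epsilon/p$ |
| uniform on $\{q,q+2\}$ | at most $5/q^2$ | at most $1/(q^2p)$ |

For the middle rows, the lower bound follows from $1-|\chi|^2=2\epsilon(1-\epsilon)(1-\cos\omega)$, and the upper bound from $\omega=2\pi\lfloor q/2\rfloor/q$. In the last row, $\kappa=0$ for even $q$, and $\chi(\pi q/(q+1))=\cos(\pi/(q+1))$ for odd $q$.

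**Discussion.** Part 1 shows that, for periodic data drop, tuning $q$ or $\alpha$ to the mixing time is necessary. The order $q/t_{\rm mix}$ matches the sufficient condition of Durmus et al. (2025) applied to the subsampled chain. Part 3 shows that the factor $1-\gamma$ in Theorem 1 cannot be improved uniformly over gap laws.

## 5 TD learning under general schedules

Let $(w_k)_{k\in\mathbb Z}$ be a stationary ergodic $\{0,1\}$-valued process with $0<\mathbb P(w_0=1)<1$. Conditioned on $w_0=1$, the times $k\ge0$ with $w_k=1$ form an *ergodic schedule*. The schedules of Section 4 are of this form. Let $\mathsf h$ be the entropy rate of $w$, in nats, and let $\nu=\mathbb P(w_0=1,w_1=0)>0$. The ratio $\mathsf h/\nu$ is the entropy per block of dropped transitions.

**Theorem 3.** *For any ergodic schedule and any $\alpha\le1/2$ with $\alpha>4\mathsf h/(\gamma^2\nu)$, TD diverges on some instance.*

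Thus irregular deterministic patterns, such as Sturmian or Thue–Morse sequences, have no universal step size either. On the other hand, a little randomness repairs any schedule.

**Theorem 4.** *Assume TD 1 and TD 2. Let $G_j=q_j+\xi_j$, where the $q_j$ are arbitrary positive integers and the $\xi_j$ are i.i.d. Bernoulli$(\epsilon)$ with $0<\epsilon\le1/2$. If $p\ge2$ is even and $0<\alpha\le\epsilon(1-\gamma)/(8p)$, then for all $u\in\mathbb R^d$,*
$$\mathbb E^{1/p}\|\Gamma_nu\|^p\le d^{1/4}e^{-\alpha a'n}\|u\|,\qquad a'=\frac{\lambda_{\min}}{16(1-\gamma)^{-1}+32\alpha pt^2/\epsilon}.$$

**Discussion.** Take $q_j\equiv q\ge2$, $p=2$ and $\epsilon=16\alpha/(1-\gamma)$. Then $\mathsf h/\nu$ is the entropy of one gap, which is at most $\epsilon\log(e/\epsilon)$. So, for fixed $\gamma$ and small $\alpha$, the least entropy per dropped block that permits step size $\alpha$ on all instances lies between constant multiples of $\alpha$ and $\alpha\log(1/\alpha)$.

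## 6 Conclusion

We showed that whether data-drop TD has a universal step size depends on the pattern of the gaps. For i.i.d. gaps, a single Fourier quantity determines the order of the threshold. For general ergodic schedules, positive entropy is necessary. It remains open to find the exact dependence on $\gamma$ for each gap law, to remove the logarithm in the entropy bound, and to obtain the optimal variance in Corollary 1.

## Appendix A. Proofs of the stability bounds

Write $h=\alpha p$, $\bar\gamma=1-\gamma$ and $\lambda=\lambda_{\min}\le1$.

### A.1 The moment recursion

Let $\mathcal H$ be the Hilbert space of square-integrable functions of $(s_k)_{k\in\mathbb Z}$ with values in the symmetric tensors of $(\mathbb R^d)^{\otimes p}$. Let $\mathcal H_-$ be the subspace of functions of $(s_k)_{k\le0}$. We write $v\cdot F$ for the contraction of $F$ with a vector $v$ in one index.

Let $V$ be the unitary shift that replaces each $s_k$ by $s_{k-1}$, and let $M$ be multiplication by $(I-\alpha\mathbf A_0)^{\otimes p}$. For $k\ge1$, the operator $V^kM$ preserves $\mathcal H_-$. Since $V^{-k}MV^k$ is multiplication by $(I-\alpha\mathbf A_k)^{\otimes p}$,
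$$V^{G_n}M\cdots V^{G_1}M\,u^{\otimes p}=V^{T_n}(\Gamma_nu)^{\otimes p}.$$
Put $K_j=\sum_k\mathbb P(G_j=k)V^k$ and $J=I^{\otimes p/2}$. Then $\|J\|=d^{p/4}$ and $\langle J,y^{\otimes p}\rangle=\|y\|^p$. Independence of the gaps and stationarity give
$$\mathbb E\|\Gamma_nu\|^p=\langle J,\ K_nM\cdots K_1M\,u^{\otimes p}\rangle.\tag{2}$$
By (1) and the Markov property,
$$\|\varphi_0\cdot F\|\ge\sqrt{\lambda/2}\,\|F\|\quad\text{if $F$ depends only on }(s_k)_{k\le-t}.\tag{3}$$

For $F\in\mathcal H$ and $\psi=\varphi_0-\gamma\varphi_1$, define
$$g=(M-I)F,\quad X=\|\varphi_0\cdot F\|,\quad Z=\|\psi\cdot F\|,\quad\Delta=\|F-VF\|,\quad\mathcal E=\bar\gamma X^2+Z^2.$$

**Lemma 1.** *If $h\le\bar\gamma/8$, then $\|g\|\le2hZ$ and $\ 2\langle F,g\rangle\le-\frac34h\mathcal E+h\Delta^2/\bar\gamma$.*

*Proof.* Expand $M=\sum_{S\subset\{1,\dots,p\}}(-\alpha)^{|S|}\mathbf A^S$, where $\mathbf A^S$ applies $\mathbf A_0=\varphi_0\psi^\top$ to the indices in $S$. For nonempty $S$, single out one index and use $\|\mathbf A_0\|\le2$ on the others:
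$$\|\mathbf A^SF\|\le2^{|S|-1}Z,\qquad|\langle F,\mathbf A^SF\rangle|\le2^{|S|-1}XZ.$$
Summing gives $\|g\|\le\frac12(e^{2h}-1)Z\le2hZ$. Since $e^{2h}-1-2h\le4h^2$, it also gives
$$2\langle F,g\rangle\le-2h\langle\varphi_0\cdot F,\psi\cdot F\rangle+4h^2XZ.$$
By stationarity, $\|\varphi_1\cdot F\|=\|\varphi_0\cdot VF\|\le X+\Delta$. Using $(X+\Delta)^2\le X^2/\gamma+\Delta^2/\bar\gamma$, we obtain
$$2\langle\varphi_0\cdot F,\psi\cdot F\rangle=X^2+Z^2-\gamma^2\|\varphi_1\cdot F\|^2\ge\mathcal E-\Delta^2/\bar\gamma.$$
Finally, $4hXZ\le\bar\gamma XZ/2\le\mathcal E/4$. $\square$

**Lemma 2.** *Let the gaps be i.i.d. with $\kappa>0$, and put $K=K_1$. For $z\in[0,1]$ and $L=I-zK$,*
$$\Delta^2\le40\kappa^{-2}\|LF\|^2+20\kappa^{-1}\langle F,LF\rangle.$$

*Proof.* Fix $\omega\in(0,\pi]$ and let $k=\lceil\pi/(2\omega)\rceil$. Then $k\omega\in[\pi/2,\pi]$ and $(k-1)\omega\le\pi/2$. For $|\zeta|=1$,
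$$|1-\zeta^k-k(1-\zeta)|=|1-\zeta|\,\Bigl|\sum_{j<k}(\zeta^j-1)\Bigr|\le\tfrac12k(k-1)|1-\zeta|^2.$$
Take $\zeta=e^{i\omega G}$ and write $\chi=\chi(\omega)$. Taking expectations yields
$$\kappa\le|1-\chi(k\omega)|\le k|1-\chi|+k(k-1)\operatorname{Re}(1-\chi).$$
Multiply by $\sigma^2$, where $\sigma=|1-e^{i\omega}|\le\omega$:
$$\kappa\sigma^2\le\pi\sigma|1-\chi|+\tfrac{\pi^2}2\operatorname{Re}(1-\chi).$$
Young's inequality gives $\sigma^2\le\pi^2\kappa^{-2}|1-\chi|^2+\pi^2\kappa^{-1}\operatorname{Re}(1-\chi)$. Since $1-z\le\operatorname{Re}(1-z\chi)$, we have $|1-\chi|\le2|1-z\chi|$ and $\operatorname{Re}(1-\chi)\le2\operatorname{Re}(1-z\chi)$. Hence
$$|1-e^{i\omega}|^2\le40\kappa^{-2}|1-z\chi|^2+20\kappa^{-1}\operatorname{Re}(1-z\chi).$$
This extends to all $\omega$ by conjugation. Integrate it against the spectral measure of $F$ for the unitary operator $V$. $\square$

### A.2 Proof of Theorem 1

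Put $\Theta=\bar\gamma^{-1}+16h^2\tau^2$ and $\rho=h\lambda/(20\Theta)$. Since $\kappa\le2$, we have $h\le\bar\gamma/64$.

**Step 1: a resolvent bound.** We claim that
$$\|(I-zKM)F\|\ge\rho\|F\|\qquad\text{for all }z\in[0,1],\ F\in\mathcal H_-.\tag{4}$$
Suppose instead that $\|F\|=1$ and that $R=(I-zKM)F$ has norm $r<\rho$. Then $LF=zKg+R$, so both $\|LF\|$ and $\|g\|$ are at most $N:=2hZ+r$. The operator $L$ is normal on $\mathcal H$, so $\|L^*F\|=\|LF\|$. Therefore
$$\langle F,LF\rangle=\langle F,g\rangle-\langle L^*F,g\rangle+\langle F,R\rangle\le\langle F,g\rangle+N^2+r.$$
Lemmas 1 and 2 now give
$$\Bigl(2-\frac{20h}{\bar\gamma\kappa}\Bigr)\langle F,LF\rangle+\frac34h\mathcal E\le\Bigl(\frac{40h}{\bar\gamma\kappa^2}+2\Bigr)N^2+2r.$$
The first term on the left is nonnegative, because $\|zK\|\le1$. The coefficient of $N^2$ is at most $1/(16h)$, and $N^2\le8h^2Z^2+2r^2$. Hence $h\mathcal E/4\le r^2/(8h)+2r$. As $r<\rho\le h$,
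$$\mathcal E\le9r/h\le9\lambda/(20\Theta).$$

The function $F'=(zK)^\tau F$ depends only on $(s_k)_{k\le-t}$, and $\|F-F'\|\le\tau\|LF\|\le\tau N$. Applying (3) to $F'$, and then Cauchy–Schwarz,
$$\sqrt{\lambda/2}\le X+2\tau N=X+4h\tau Z+2\tau r\le\sqrt{\Theta\mathcal E}+2\tau\rho.$$
Since $\Theta\ge8h\tau$, the right side is at most $(\sqrt{9/20}+1/80)\sqrt\lambda<\sqrt{\lambda/2}$. This contradiction proves (4).

**Step 2: exponential decay.** We have $\|KM\|\le e^{2h}\le5/4$. So (4) holds with $\rho/3$ in place of $\rho$ for all $z\in[0,z_0]$, where $z_0=1+\rho/2$. Starting at $z=0$ and applying the Neumann series in steps of fixed length, we find that $I-zKM$ is invertible on $\mathcal H_-$ throughout $[0,z_0]$. Its inverse has norm at most $3/\rho$.

Consequently
$$\Phi(z)=\langle J,(I-zKM)^{-1}u^{\otimes p}\rangle$$
extends analytically to a neighbourhood of $[0,z_0]$. By (2), its Taylor coefficients at zero are $\mathbb E\|\Gamma_nu\|^p\ge0$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The radius therefore exceeds $z_0$, and
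$$\mathbb E\|\Gamma_nu\|^p\le z_0^{-n}\Phi(z_0)\le3\rho^{-1}d^{p/4}z_0^{-n}.$$
To conclude, note that $\log z_0\ge20\rho/41=\alpha pa$ and $3/\rho\le1/(\alpha a)$. $\square$

### A.3 Proof of Corollary 1

Let $\Gamma_{j+1,n}$ be the product of the update matrices at times $T_{j+1},\dots,T_{n-1}$. Then
$$\theta_n=\Gamma_n\theta_0+\alpha\sum_{j<n}r_{T_j}\Gamma_{j+1,n}\varphi_{T_j}.$$
For the $j$-th term, condition on $G_1,\dots,G_{j+1}$, shift time by $T_{j+1}$, and apply Theorem 1 with $u=\varphi_{T_j}$. The first bound follows from $\alpha\sum_{i\ge0}e^{-\alpha ai}\le2/a$.

The retained transitions $W_j=(s_{T_j},r_{T_j},s_{T_j+1})$ form a Markov chain, whose kernel we call $Q$. Define
$$H(W_j,\theta)=(\mathbf A_{T_j}-\bar{\mathbf A})\theta-(\mathbf b_{T_j}-\bar{\mathbf b}),\qquad U(\cdot,\theta)=\sum_{l\ge1}Q^lH(\cdot,\theta).$$
By TD 1, the Dobrushin coefficient of $Q^l$ is at most $4^{-\lfloor(lq-1)/t_{\rm mix}\rfloor}\le4^{1-lq/t_{\rm mix}}$. Thus $\|U(w,\theta)\|\lesssim\beta(1+\|\theta\|)$, and $U$ is $O(\beta)$-Lipschitz in $\theta$.

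Since $Q(H+U)=U$, the variables $\zeta_j=(H+U)(W_j,\theta_j)-U(W_{j-1},\theta_j)$ are martingale differences. We have
$$\begin{aligned}\bar{\mathbf A}(\theta_j-\theta_\star)={}&\frac{\theta_j-\theta_{j+1}}\alpha-\zeta_j-\{U(W_{j-1},\theta_j)-U(W_j,\theta_{j+1})\}\\&-\{U(W_j,\theta_{j+1})-U(W_j,\theta_j)\}.\end{aligned}$$
Average over $n/2\le j<n$, and note that $B_{n/2}\ge1$. The first and third terms telescope, and contribute $O(B_{n/2}(\alpha^{-1}+\beta)/n)$ in $L^p$. The fourth contributes $O(\alpha\beta B_{n/2})$. For the second, use the martingale inequality
$$\mathbb E^{2/p}\Bigl\|\sum\nolimits_j\zeta_j\Bigr\|^p\le(p-1)\sum\nolimits_j\mathbb E^{2/p}\|\zeta_j\|^p$$
(see Huang et al., 2022), together with $\mathbb E^{1/p}\|\zeta_j\|^p\lesssim(1+\beta)B_{n/2}$. $\square$

### A.4 Proof of Theorem 4

Here $K_j=V^{q_j}((1-\epsilon)I+\epsilon V)$. For $F\in\mathcal H_-$,
$$\|K_jMF\|^2=\|F+g\|^2-\epsilon(1-\epsilon)\|(I-V)(F+g)\|^2.$$
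The last squared norm is at least $\Delta^2/2-4\|g\|^2$. By Lemma 1 and $h\le\epsilon\bar\gamma/8\le1/16$,
$$\|K_jMF\|^2\le\|F\|^2+2\langle F,g\rangle+2\|g\|^2-\frac\epsilon4\Delta^2\le\|F\|^2-\frac{h\bar\gamma}4X^2-\frac\epsilon8\Delta^2.$$
Applying (3) to $V^tF$ gives
$$\frac\lambda2\|F\|^2\le(X+t\Delta)^2\le\Bigl(\frac4{h\bar\gamma}+\frac{8t^2}\epsilon\Bigr)\Bigl(\frac{h\bar\gamma}4X^2+\frac\epsilon8\Delta^2\Bigr).$$
Hence $\|K_jMF\|^2\le(1-2ha')\|F\|^2$, and (2) completes the proof. $\square$

## Appendix B. Proofs of the instability results

### B.1 Episodic chains

The construction has three ingredients:

- a reset probability $\eta\in(0,1)$;
- a finite set of *profiles*, which are nonzero, eventually periodic sequences $(x_k)_{k\ge0}$ in $[0,1]$ with $x_0=0$;
- a finite set of unit *directions* $v\in\mathbb R^d$ whose uniform law satisfies $\mathbb Evv^\top=I/d$.

At each time a new episode starts with probability $\eta$, independently of everything else. Its profile and direction are drawn uniformly and independently. The feature at age $k$ of the episode is $x_kv$.

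Take as the state the direction and the remaining part of the profile. This is a finite, irreducible, aperiodic chain, and $P^k$ has Dobrushin coefficient at most $(1-\eta)^k$. Assumptions TD 1 and TD 2 hold.

An update at age $k$ fixes $v^\perp$ and multiplies $v$ by
$$1+\alpha x_k(\gamma x'-x_k)\in[1-\alpha,1+\alpha].\tag{5}$$
Here $x'=x_{k+1}$, unless the episode ends, in which case $x'=0$. A whole episode therefore acts as $I+(D-1)vv^\top$, where its *gain* $D$ is the product of the factors (5). The gain does not depend on $v$.

**Lemma 3.** *Consider an ergodic schedule and $\alpha\le1/2$. Let $D$ be the gain of an episode that starts at time $0$, under the stationary law of $w$.*

1. *If $\mathbb E\log\frac{1+D}2>0$, then TD diverges for suitable directions in $\mathbb R^2$.*
2. *If $\log D$ is bounded and $\mathbb ED^2>1$, then TD diverges for suitable directions in some $\mathbb R^d$.*

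*Proof.* Define
$$\Psi(D)=\min_{\|u\|=1}\mathbb E_v\log\|(I+(D-1)vv^\top)u\|.$$
Then $|\Psi(D)|\le|\log D|$, which is at most the length of the episode. Let $\Pi_k=(I-\alpha w_{k-1}\mathbf A_{k-1})\cdots(I-\alpha w_0\mathbf A_0)$. Condition on everything except the directions, and apply the definition of $\Psi$ to each episode in turn. Episodes start at rate $\eta$, and the two boundary episodes have expected length $O(1/\eta)$. Thus
$$\mathbb E\log\|\Pi_k\|\ge k\eta\,\mathbb E\Psi(D)-O(1/\eta).$$
The process $(w_k,s_k)$ is ergodic, being the product of an ergodic process and a mixing one. By Furstenberg and Kesten (1960), $k^{-1}\log\|\Pi_k\|$ converges almost surely to the limit of its expectation. This remains true conditionally on $w_0=1$. Since $\Gamma_n=\Pi_{T_n}$ and $T_n\ge n$, it suffices to make $\mathbb E\Psi(D)$ positive.

For part 1, identify $\mathbb R^2$ with $\mathbb C$ and use the directions $e^{i\pi j/l}$, $0\le j<l$, with $l\ge2$. The episode maps $u$ to $\frac{D+1}2u+\frac{D-1}2e^{2\pi ij/l}\bar u$. For $|u|=1$, the product of these $l$ moduli is at least
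$$\Bigl(\frac{D+1}2\Bigr)^l\Bigl(1-\Bigl|\frac{D-1}{D+1}\Bigr|^l\Bigr)\ge\Bigl(\frac{D+1}2\Bigr)^l e^{-|\log D|}.$$
Thus $\Psi(D)\ge\log\frac{1+D}2-|\log D|/l$, and we take $l$ large.

For part 2, use the directions $\{\pm d^{-1/2}\}^d$. For unit $u$, the variable $Y=(v^\top u)^2$ has $\mathbb EY=1/d$ and $\mathbb EY^2\le3/d^2$. The logarithm in $\Psi$ equals $\frac12\log(1+(D^2-1)Y)$. Hence $\Psi(D)=(D^2-1)/(2d)+O(d^{-2})$ uniformly over the range of $D$, and we take $d$ large. $\square$

### B.2 Proof of Theorem 2

For $\omega\in(0,\pi]$, set
$$\Lambda=1+\frac{\log(1/\gamma)}{\sin(\omega/2)},\qquad c_\omega=e^{-4\Lambda}\sin(\omega/2).$$

**Lemma 4.** *In the setting of Theorem 2, let $\omega\in(0,\pi]\cap\pi\mathbb Q$. Let $m$ be an even integer with $m|1-\chi(\omega)|\le1/512$ and $mc_\omega\ge24$.*

1. *If $\alpha mc_\omega\ge178$, then TD diverges on an instance with $d=2$. For $G\equiv q$, it has $t_{\rm mix}\le qm$.*
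2. *If $\alpha pmc_\omega\ge28$, then $\sup_n\mathbb E|\Gamma_n|^p=\infty$ on an instance with $d=1$.*

*Proof.* Use the six profiles
$$x_k=\exp\{\Lambda(\sin(\vartheta+\omega k)-1)\}\quad(k\ge1),\qquad\vartheta\in\{0,\pi/3,\dots,5\pi/3\}.$$
By continuity, we can choose $\eta$ so that $(\mathbb E(1-\eta)^G)^{m/2}=1/2$. For $G\equiv q$ this means $(1-\eta)^{qm}=1/4$, so $t_{\rm mix}\le qm$.

Call an age $k$ *rising* if $\vartheta+\omega(k+\frac12)$ is within $\pi/3$ of $2\pi\mathbb Z$. At a rising age $k\ge1$,
$$\log\frac{x_{k+1}}{x_k}=2\Lambda\sin\frac\omega2\,\cos\bigl(\vartheta+\omega(k+\tfrac12)\bigr)\ge\sin\frac\omega2+\log\frac1\gamma.$$
Since $x_k^2\ge e^{-4\Lambda}$, the factor (5) is then at least $1+\alpha c_\omega$, unless the episode ends there.

Consider an episode that contains an update. Condition on the gaps and resets up to its first update, and on the profiles of earlier episodes. Let $k_0$ be the age at that update and $N$ the number of updates in the episode. Let $Y_j=e^{i\omega S_j}$, where $S_j$ is the sum of the next $j$ gaps. We estimate the probabilities of three events.

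*(a) The event $m/2<N\le m$.* Since $\mathbb P(N>j)=(\mathbb E(1-\eta)^G)^j$, it has probability $1/4$.

*(b) The event $\max_{j\le m}|Y_j-1|\le1/2$.* With $\chi=\chi(\omega)$,
$$Y_j-1=\sum_{i=1}^j(Y_i-\chi Y_{i-1})-(1-\chi)\sum_{i<j}Y_i.$$
The last term has modulus at most $1/512$. The first is a martingale whose variance at time $m$ is $m(1-|\chi|^2)\le1/256$. By Doob's inequality at level $1/4$, the event has probability at least $15/16$. On it, $|\arg Y_j|<\pi/6$ for $j\le m$.

*(c) The event that $\vartheta+\omega(k_0+\frac12)$ is within $\pi/6$ of $2\pi\mathbb Z$.* It has probability at least $1/6$ and is independent of (a) and (b).

Call the episode *good* if all three events occur. This has conditional probability at least $(\frac14-\frac1{16})\frac16=\frac1{32}$. In a good episode every update is at a rising age. The first factor is at least $1$, and the last is at least $1-\alpha$. Therefore
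$$\log D\ge\Bigl(\frac m2-1\Bigr)\frac{\alpha c_\omega}2-2\alpha\ge\frac{\alpha mc_\omega}8.$$

For part 1, an episode without updates has $\log\frac{1+D}2=0$. Given that an update occurs, the mean of $\log\frac{1+D}2\ge\log^+D-\log2$ is at least $\alpha mc_\omega/256-\log2>0$. Apply Lemma 3.

For part 2, take $d=1$ and $v=1$. With probability at least $32^{-l}$, the first $l$ episodes that contain updates are all good. They then contain at most $lm$ updates in total, so
$$\sum_{n\le lm}\mathbb E|\Gamma_n|^p\ge\bigl(e^{\alpha pmc_\omega/8}/32\bigr)^l.$$
The right side grows exponentially in $l$, because $e^{3.5}>32$. $\square$

We now prove the three parts of Theorem 2. For $\omega\in[\pi/2,\pi]$ we have $c_\omega\ge c_0:=\gamma^6/78$. By continuity, whenever $m\kappa<1/512$, some rational multiple $\omega$ of $\pi$ in this interval satisfies $m|1-\chi(\omega)|\le1/512$.

*Part 1.* Let $m$ be the smallest even integer with $m\ge178/(\alpha c_0)$. Then $m\lesssim\gamma^{-6}/\alpha$, so $m\kappa<1/512$ if $C$ is large. Apply Lemma 4(1).

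*Part 2.* Suppose first that $\alpha p<12/\gamma^2$. Let $m$ be the smallest even integer with $m\ge288/(\gamma^2\alpha pc_0)$. Then $mc_0\ge24$, $\alpha pmc_0\ge28$ and $m\lesssim\gamma^{-8}/(\alpha p)$. So Lemma 4(2) applies if $C$ is large.

If $\alpha p\ge12/\gamma^2$, let the features be i.i.d. and uniform on $\{\gamma/2,1\}$. Since $G\ge2$, the factors of $\Gamma_n$ are i.i.d. Each has $p$-th moment at least $\frac14(1+\alpha\gamma^2/4)^p\ge e^{3/2}/4>1$.

*Part 3.* Take $\omega=4\pi/(2q+1)\asymp1-\gamma$. Then $\chi(\omega)=\cos(\omega/2)$, so $|1-\chi(\omega)|\le\omega^2/8$. Also $\Lambda\lesssim1$, so $c_\omega\asymp1-\gamma$. Let $m$ be the largest even integer with $m\le1/(64\omega^2)$. For small $1-\gamma$, the product $mc_\omega$ is of order $1/(1-\gamma)$ and exceeds $28$. Lemma 4(2) applies with $\alpha=28/(pmc_\omega)\lesssim(1-\gamma)/p$. $\square$

### B.3 Proof of Theorem 3

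For a word $y\in\{0,1\}^l$, let $\mathsf p(y)=\mathbb P((w_1,\dots,w_l)=y)$. Let $c(y)$ count the indices $k$ with $(y_k,y_{k+1})=(1,0)$. Put $\varrho=1+\alpha\gamma^2/4$. As $l\to\infty$,
$$\frac1l\sum_y\mathsf p(y)\log\bigl(\mathsf p(y)\varrho^{2c(y)}\bigr)\longrightarrow-\mathsf h+2\nu\log\varrho\ge-\mathsf h+\frac{\nu\alpha\gamma^2}4>0.$$
Hence some word satisfies $\mathsf p(y)\varrho^{2c(y)}>1$.

Use a single profile, with $(x_k,x_{k+1})=(\gamma/2,1)$ wherever $(y_k,y_{k+1})=(1,0)$, and zeros elsewhere. These pairs are disjoint, so the profile is well defined.

Suppose that an episode starts at time $0$, survives to age $l$, and meets $(w_1,\dots,w_l)=y$. Then every entry $\gamma/2$ is updated, with factor $\varrho$, and no entry $1$ is updated. Thus $D=\varrho^{c(y)}$ on this event, and
$$\mathbb ED^2\ge(1-\eta)^l\,\mathsf p(y)\,\varrho^{2c(y)}>1$$
for small $\eta$. Since $|\log D|\le l$ always, Lemma 3(2) shows that TD diverges. $\square$
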